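# Which densities are limits of stationary points of regularized interaction energies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical methods for aggregation equations often replace a singular interaction potential $W$ by a mollification $W_\varepsilon$. Carrillo, Craig, Wang, and Wei left open whether general stationary points of $W_\varepsilon$ converge to stationary points of $W$. We consider potentials on $\mathbb R^d$, $d\ge2$, that are attractive at long range and are the sum of a radial $C^2$ function and the repulsion $|x|^{-s}/s$, with $1\le s<d$. This includes Newtonian repulsion for $d\ge3$. For radially nonincreasing, compactly supported mollifiers, we prove that a compactly supported probability density is a limit of stationary points with uniformly bounded supports if and only if no monotone vector field decreases its energy to first order. Large families of nonstationary densities satisfy this inequality. The restriction $s\ge1$ is sharp.

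The stationary points we construct are finite sums of Dirac masses with unequal weights, in which chains of negligible mass act as struts. The construction also shows that any finite system of point masses, in the plane or in space, becomes a central configuration of the Newtonian $N$-body problem after adding finitely many bodies of arbitrarily small total mass.

## 1 Introduction

Many models of swarming, granular media, and self-assembly lead to the aggregation equation
$$\partial_t\rho=\nabla\cdot(\rho\,\nabla W*\rho),\tag{1}$$
the Wasserstein gradient flow of the energy $\mathcal E(\rho)=\frac12\iint_{x\ne y}W(x-y)\,d\rho\,d\rho$. A standard choice of repulsive-attractive potential is
$$W(x)=\frac{|x|^a}{a}+\frac{|x|^{-s}}{s},\qquad a\ge2,\quad 0<s<d.\tag{2}$$
The repulsion is Newtonian when $s=d-2$.

Since $W$ is singular, both blob methods [10] and the variational method of Carrillo, Craig, Wang, and Wei [5] appeal to the regularization $W_\varepsilon=W*\varphi_\varepsilon$. For a range of potentials, global minimizers are known to converge as $\varepsilon\to0$ [11]. A gradient flow, however, is at rest at every stationary point, that is, at every measure satisfying
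$$\nabla W_\varepsilon*\rho=0\quad\text{on }\operatorname{supp}\rho.\tag{3}$$
The behavior of general solutions of (3) as $\varepsilon\to0$ is recorded as an open problem in [5, Remark 7].

To describe the answer, consider the first variation of $\mathcal E$ along a vector field $\xi$,
$$I_\rho(\xi)=\frac12\iint_{x\ne y}\nabla W(x-y)\cdot(\xi(x)-\xi(y))\,d\rho(x)\,d\rho(y).\tag{4}$$
A compactly supported measure with $\mathcal E(\rho)<\infty$ is a *stationary point of $W$* if $I_\rho(\xi)=0$ for all smooth $\xi$. A field is *monotone* if $(\xi(x)-\xi(y))\cdot(x-y)\ge0$ for all $x,y$ in its domain, so that it shortens no distance. We call a compactly supported measure *compressed* if
$$I_\rho(\xi)\ge0\quad\text{for every smooth monotone }\xi:\mathbb R^d\to\mathbb R^d.\tag{5}$$
Formally, (5) holds whenever $\rho\nabla W*\rho+\nabla\cdot S=0$ for a positive semidefinite stress $S$. In other words, struts that only push could hold $\rho$ at rest.

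### 1.1 Summary of results and approach

Our main result, Theorem 2, concerns a class of potentials that contains (2). It states that, for $d\ge2$ and $1\le s<d$:

> A compactly supported probability density is a weak-\* limit of stationary points of $W_\varepsilon$, supported in a common ball, if and only if it is compressed.

For example, take quadratic attraction and Newtonian repulsion in dimension $d\ge3$. Every probability density on a ball $B_R$ with $\sup\rho/\inf\rho\le R^{d/2}$ is then such a limit.

Necessity of (5) follows from the sign of the repulsion. The difficulty is to produce exact solutions of (3) near an arbitrary compressed density, without symmetry. We approximate the density by finitely many point masses held at rest by ideal struts, and then replace each strut by a chain of $n$ light particles. A chain of total mass $\kappa$ and unit length transmits a force of order
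$$\kappa^2n^{s-1}\sum_{k\le n}k^{-s}.$$
This force can stay of order one while $\kappa\to0$ exactly when $s\ge1$.

Such chains are unstable to buckling, so we do not look for them by minimization. We prove instead a slope estimate that is uniform in $n$ and apply the Brouwer degree.

Section 2 contains this construction. In Section 3 we characterize the limits and show that $s\ge1$ is needed. Section 4 gives examples.

### 1.2 Details of approach and comparison with previous work

#### 1.2.1 Regularized energies and mean field limits

The closest work is that of Craig and Topaloglu [11]. They prove $\Gamma$-convergence of regularized energies, convergence of global minimizers, and convergence of gradient flows with uniformly bounded densities. Fellner and Raoul [13] study limits of atomic steady states in one dimension. For the structure of local minimizers, see [2, 6].

Limits of critical points with planar logarithmic interaction are studied by Sandier and Serfaty [20, Chapter 13]. For continuous energy kernels, Rosenzweig, Slepčev, and Wang [18] give conditions under which particle critical points converge to continuum ones. The modulated energy method [21, 15] gives mean field limits throughout the Riesz range, assuming convergence of the initial energies.

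These convergence results give conditions under which the expected limit equation holds. We determine which densities can occur when nothing beyond stationarity and bounded support is assumed.

#### 1.2.2 Central configurations

For $s=1$ and $a=2$, finitely supported equilibria of (2) are the central configurations of celestial mechanics. Minimizers with many equal masses are studied in [3]. Our unloaded chain is a fixed-endpoint version of Moulton's collinear configuration [17]. Xia [22] constructs central configurations by adding small masses to a configuration that is already central, and Hampton [14] studies central configurations that contain smaller ones. In Corollary 1 the initial system is arbitrary, and the added masses exert forces of order one.

#### 1.2.3 Frameworks and thin wires

The duality between struts and expansive motions is classical [19, 9], as is the device of inserting nodes at crossings in the plane [9]. For related dualities in the continuum, see [7, 4]. That very thin sets can carry an energy of order one is familiar from homogenization [8]. Proposition 4 uses the multiplier of Morawetz [16].

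### 1.3 Contribution

Under the hypotheses of Section 2.1, with $s\ge1$, we obtain:

- a characterization of the absolutely continuous and the finitely supported limits of stationary points with uniformly bounded supports (Theorem 2), which answers the question in [5] negatively in this range;
- an exact completion theorem: every finitely supported compressed measure becomes stationary after adding arbitrarily little mass, with the given atoms unchanged (Theorem 1);
- as a consequence, the density of Newtonian central configurations among all probability measures on $\mathbb R^d$, $d\ge2$ (Corollary 1).

## 2 Construction of stationary points

### 2.1 Hypotheses

We assume the following throughout.

**(H1)** $d\ge2$, $0<s<d$, and $W=K+A$, where $K(x)=|x|^{-s}/s$ and $A\in C^2(\mathbb R^d)$ is radial.

**(H2)** There is $R_W>0$ such that $x\cdot\nabla W(x)>0$ for $|x|\ge R_W$.

**(H3)** $\varphi\in C_c^\infty(\mathbb R^d)$ is radial and nonincreasing, $\int\varphi=1$, and $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$.

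Write $F(x)=-\nabla K(x)=|x|^{-s-2}x$, with the conventions $F(0)=\nabla W(0)=0$ and $W_0=W$. A finitely supported solution of (3) with $\varepsilon=0$ is called a *particle equilibrium*.

Measures are finite and nonnegative. Conditions (3) and (5) are invariant under multiplication of $\rho$ by a positive constant, so we normalize the mass only at the end. For monotone $\xi$ the repulsive part of (4) has a sign, so $I_\rho(\xi)$ is defined in $[-\infty,\infty)$. Taking $\xi=\mathrm{id}$ shows that compressed measures have $\mathcal E(\rho)<\infty$.

Let $F_\varepsilon=-\nabla(K*\varphi_\varepsilon)$. Then $F_\varepsilon\to F$ locally uniformly away from the origin, and
$$F_\varepsilon(x)=q_\varepsilon(|x|)\frac{x}{|x|},\qquad q_\varepsilon(r)=\int_{y_1>0}\big[K(re_1-y)-K(re_1-\bar y)\big]\,|\partial_1\varphi_\varepsilon(y)|\,dy>0\tag{6}$$
for $r>0$, where $\bar y$ is the reflection of $y$ in $\{y_1=0\}$.

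A *rigid motion* is a field $\xi(x)=\Omega x+c$ with $\Omega$ skew. Since $\nabla W_\varepsilon(z)$ is odd and parallel to $z$,
$$\int\xi\cdot\nabla W_\varepsilon*\rho\,d\rho=0\quad\text{for rigid }\xi,\ \text{finitely supported }\rho,\text{ and }\varepsilon\ge0.\tag{7}$$

We use two standard facts about monotone maps.

**(M1)** A monotone map from a subset of $\mathbb R^d$ into a closed ball extends to a monotone map from $\mathbb R^d$ into the same ball [12].

**(M2)** A monotone subset of $\mathbb R^d\times\mathbb R^d$ has at most one point above almost every $x$ [1].

Let $\mathcal M$ be the set of monotone maps $\mathbb R^d\to\overline B_1$. Applying (M2) to a Kuratowski limit of graphs, we see that every sequence in $\mathcal M$ has a subsequence $\xi_k$ and a limit $\xi\in\mathcal M$ such that
$$\text{for a.e. }x,\qquad \xi_k(x_k)\to\xi(x)\ \text{ whenever }x_k\to x.\tag{8}$$
Similarly, elements of $\mathcal M$ are continuous almost everywhere, hence measurable.

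**Remark 1 (finitely supported measures).** A finitely supported $\mu$ is compressed if and only if $I_\mu(\xi)\ge0$ for every monotone $\xi:\operatorname{supp}\mu\to\mathbb R^d$. Indeed, for such $\xi$ and $\tau>0$, the map $\xi+\tau\,\mathrm{id}$ remains monotone when extended by constants to small balls around the atoms. Extending it by (M1) and mollifying gives a smooth monotone field with the same values at the atoms. Now let $\tau\to0$.

### 2.2 Chains

Fix distinct points $p,p'$ with masses $M,M'>0$, and set $D=|p'-p|$ and $e=(p'-p)/D$. A *chain* is a list of points $x_1,\dots,x_n$, to which we adjoin $x_0=p$ and $x_{n+1}=p'$. Write $x_i=p+t_ie+y_i$ with $y_i\perp e$. The chain is *$\eta$-flat* if
$$t_{i+1}>t_i,\qquad |y_{i+1}-y_i|\le\eta\,(t_{i+1}-t_i),\qquad 0\le i\le n.$$
We assign the masses $m_0=M$, $m_{n+1}=M'$, and $m_1=\dots=m_n=m$. A prime on a sum over pairs $i<j$ indicates that the pair $(0,n+1)$ is omitted.

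On the set $0=t_0<t_1<\dots<t_{n+1}=D$, the function
$$Q(t,m)={\sum_{i<j}}'\,m_im_j(t_j-t_i)^{-s}$$
is strictly convex in $t$ and tends to infinity at the boundary. It therefore has a unique minimizer $t^*$. The minimum $Q_n(m)$ satisfies $\lambda Q_n(m)\le Q_n(\lambda m)\le\lambda^2Q_n(m)$ for $\lambda\ge1$, so $Q_n$ is an increasing homeomorphism of $(0,\infty)$. For $T>0$, define $m(n,T)$ by
$$Q_n\big(m(n,T)\big)=TD.$$

**Lemma 1 (chains are light).** *If $s\ge1$, then $n\,m(n,T)\to0$ as $n\to\infty$, uniformly for bounded $T$.*

*Proof.* For $k\le n/2$ we have $\sum_{i=1}^{n-k}(t_{i+k}-t_i)\le kD$. Jensen's inequality gives $\sum_{i=1}^{n-k}(t_{i+k}-t_i)^{-s}\ge(n/2)^{s+1}(kD)^{-s}$. Hence
$$2^{s+1}TD^{s+1}\ge(nm)^2\,n^{s-1}\sum_{k\le n/2}k^{-s}.$$
The factor multiplying $(nm)^2$ diverges when $s\ge1$. ∎

**Problem 1 (Loaded chain).** Given $T>0$ and loads $g_1,\dots,g_n\in\mathbb R^d$, take $m=m(n,T)$ and find a chain with
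$$\sum_{j=0}^{n+1}m_jF(x_i-x_j)+g_i=0,\qquad1\le i\le n.\tag{9}$$

The force transmitted across the $k$th gap is
$$\Sigma_k={\sum_{i\le k<j}}'\,m_im_jF(x_j-x_i),\qquad0\le k\le n.$$
In particular, the repulsion of the chain exerts the force $\Sigma_n$ on $p'$ and $-\Sigma_0$ on $p$. The next lemma is the key estimate.

**Lemma 2 (a priori estimate for loaded chains).** *Let $s\ge1$, $0<\eta\le\frac12$, $0<T_-<T_+$, and $\Lambda>0$. For every sufficiently large $n$ there is $\gamma>0$ with the following property. Suppose that $T\in[T_-,T_+]$ and that an $\eta$-flat chain solves Problem 1 with*
$$|g_i|\le\Lambda\quad(1\le i\le n),\qquad|g_{i+1}-g_i|\le\Lambda|x_{i+1}-x_i|\quad(1\le i<n).$$
*Then, for $0\le k\le n$,*

*(a) $t_{k+1}-t_k\ge2\gamma$;*

*(b) $|\Sigma_k-Te|\le(s+2)\eta^2T$;*

*(c) $|y_{k+1}-y_k|\le\frac\eta2(t_{k+1}-t_k)$.*

*Proof.* Set
$$\kappa=nm,\qquad \overline M=M+M'+\kappa,\qquad w_{ij}=|x_i-x_j|^{-s-2},\qquad c_\eta=(1+\eta^2)^{-(s+2)/2}.$$
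Below, $o(1)$ denotes a quantity that vanishes as $n\to\infty$, uniformly in $T$, the loads, the chain, and the indices. By Lemma 1, $\kappa=o(1)$. Every pair in a primed sum contains a light particle, so $\sum'm_im_j\le\overline M\kappa$.

Decompose $\Sigma_k=S_ke+Y_k$ with $Y_k\perp e$. Equation (9) reads $\Sigma_k-\Sigma_{k-1}=mg_k$, so
$$|\Sigma_k-\Sigma_l|\le\Lambda\kappa\quad\text{for all }k,l.\tag{10}$$

*Step 1: the longitudinal force.* Freeze the numbers $c_{ij}=w_{ij}(t_j-t_i)^{s+2}\in[c_\eta,1]$, and consider the convex function
$$\widetilde Q(\tau)={\sum_{i<j}}'c_{ij}m_im_j(\tau_j-\tau_i)^{-s}.$$
At $\tau=t$ we have
$$\widetilde Q(t)=\sum_{k=0}^nS_k(t_{k+1}-t_k),\qquad\partial_k\widetilde Q(t)=s(S_k-S_{k-1})=sm\,g_k\cdot e.$$
By convexity, $\widetilde Q(t)\le\widetilde Q(t^*)+s\Lambda\kappa D\le TD+o(1)$. Also $\widetilde Q(t)\ge c_\eta Q(t,m)\ge c_\eta TD$. With (10), this gives
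$$c_\eta T-o(1)\le S_k\le T+o(1).\tag{11}$$
For large $n$, it follows that $c_\eta m_km_{k+1}(t_{k+1}-t_k)^{-s-1}\le2T_+$. Since $m\ge m(n,T_-)$, this proves (a).

*Step 2: the transverse force and displacement.* For $0\le k\le n+1$, exchanging the order of summation gives
$$\sum_{l<k}\big[S_l(y_{l+1}-y_l)-(t_{l+1}-t_l)Y_l\big]={\sum_{i<k<j}}'m_im_jw_{ij}\big[(t_j-t_i)(y_k-y_i)-(t_k-t_i)(y_j-y_i)\big],$$
because pairs with $j\le k$ contribute zero. By (10), the left side is $S_0y_k-t_kY_0+o(1)$.

For $k=n+1$ the right side vanishes, so $Y_0=o(1)$. For $k\le n$, the bracket on the right has norm at most $(t_j-t_i)^2$. Splitting the pairs according to whether $t_j-t_i\le r$, we bound the right side by $rS_k+\overline M\kappa r^{-s}$. This is $o(1)$ for $r=\kappa^{1/(s+1)}$. Using (10) and (11), we conclude that
$$Y_k=o(1),\qquad y_k=o(1).\tag{12}$$
Since $1-c_\eta\le\frac{s+2}2\eta^2$, estimates (11) and (12) prove (b).

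*Step 3: the slopes at the ends.* Choose $\ell\in(0,D)$, independent of $n$, such that $Mc_\eta\eta\,\ell^{-s-1}>8\Lambda$. Define the concave $C^1$ function
$$\psi(t)=\frac\eta2\Big(t-\frac{t^2}{2\ell}\Big)\ \text{ for }0\le t\le\ell,\qquad\psi(t)=\frac{\eta\ell}4\ \text{ for }t\ge\ell.$$
Let $\omega\perp e$ be a unit vector. Suppose that $\omega\cdot y_i-\psi(t_i)$ has a positive maximum, attained at $i$. Then $1\le i\le n$, and (12) implies $t_i<\ell$ for large $n$. With $\zeta=\omega-\psi'(t_i)e$, maximality and concavity give
$$\zeta\cdot(x_i-x_j)\ge\psi(t_i)-\psi(t_j)-\psi'(t_i)(t_i-t_j)\ge0\quad\text{for all }j.$$
For $j=0$, the middle expression equals $\eta t_i^2/(4\ell)$. Taking the inner product of (9) with $\zeta$, we obtain
$$2\Lambda\ge Mw_{0i}\frac{\eta t_i^2}{4\ell}\ge\frac14Mc_\eta\eta\,\ell^{-s-1},$$
a contradiction. Therefore $|y_1|\le\psi(t_1)\le\frac\eta2t_1$. This is (c) for $k=0$, and the case $k=n$ is symmetric.

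*Step 4: the interior slopes.* Suppose that (c) fails. Then, for some unit vector $\omega\perp e$,
$$\sigma:=\max_{0\le l\le n}\frac{\omega\cdot(y_{l+1}-y_l)}{t_{l+1}-t_l}\in\Big(\frac\eta2,\eta\Big].$$
By Step 3, the maximum is attained at some $k$ with $1\le k\le n-1$. Put $\zeta=\sigma e-\omega$ and $u_j=\zeta\cdot(x_j-x_k)$. The sequence $u_0,\dots,u_{n+1}$ is nondecreasing, and $u_k=u_{k+1}=0$. Subtracting equations (9) at $k$ and $k+1$ gives
$$\sum_{j\ne k,k+1}m_j(w_{k+1,j}-w_{kj})\,u_j=\zeta\cdot(g_{k+1}-g_k)\le2\Lambda|x_{k+1}-x_k|.\tag{13}$$

Any two vectors $v,v'$ of the form $x_j-x_i$, $i<j$, make an angle of at most $2\arctan\frac12$, whose cosine is $\frac35$. Hence
$$|v+v'|\ge|v|+\tfrac35|v'|.\tag{14}$$
Let $r_j=\max\{|x_j-x_k|,|x_j-x_{k+1}|\}$. By (14), the difference $w_{k+1,j}-w_{kj}$ is positive for $j>k+1$ and negative for $j<k$. By the mean value theorem, its modulus is at least $r_j^{-s-3}|x_{k+1}-x_k|$. Thus every term in (13) is nonnegative, and
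$$\sum_jm_j|u_j|\,r_j^{-s-3}\le2\Lambda.\tag{15}$$

For $i\le k<j$, inequality (14) also gives $|x_i-x_j|\ge\max\{r_i,r_j\}$. Now write
$$\zeta\cdot\Sigma_k={\sum_{i\le k<j}}'m_im_jw_{ij}\big(|u_i|+|u_j|\big).$$
If $|x_i-x_j|\le r$, then $w_{ij}\le r\max\{r_i,r_j\}^{-s-3}$. By (15), these pairs contribute at most $2\Lambda\overline Mr$. Since $|u_i|+|u_j|\le2|x_i-x_j|$, the remaining pairs contribute at most $2\overline M\kappa r^{-s-1}$. Taking $r=\kappa^{1/(s+2)}$ shows that $\zeta\cdot\Sigma_k=o(1)$.

On the other hand, (11) and (12) give
$$\zeta\cdot\Sigma_k=\sigma S_k-\omega\cdot Y_k\ge\tfrac\eta2c_\eta T_--o(1).$$
For large $n$ this is a contradiction. ∎

### 2.3 Frames

A *frame* consists of finitely many distinct nodes $p_a$, masses $M_a\ge0$, and a set of edges, which are segments joining pairs of nodes. It is *embedded* if no node lies in the interior of an edge and any two edges meet at most in a common endpoint.

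We regard a vector field on the nodes as a Euclidean vector $\xi=(\xi_a)$ and let $\mathcal R$ be the subspace of rigid motions. The *load* of the frame is
$$f_a=M_a\sum_bM_b\nabla W(p_a-p_b).$$
For $\mu=\sum_aM_a\delta_{p_a}$ we have $f\cdot\xi=I_\mu(\xi)$, and $f\in\mathcal R^\perp$ by (7).

A field is *expansive* if $(\xi_a-\xi_b)\cdot(p_a-p_b)\ge0$ on every edge. The frame is *braced* if $f\cdot\xi>0$ for every expansive $\xi\notin\mathcal R$. Struts with compressions $T_{ab}$ on the edges exert the forces
$$(BT)_a=\sum_{b\sim a}T_{ab}\frac{p_a-p_b}{|p_a-p_b|}.$$

**Lemma 3 (properties of braced frames).** *For a braced frame, the range of $B$ is $\mathcal R^\perp$, and $f=BT^*$ for some $T^*$ with positive entries. The frame remains braced under small changes of its positions and masses.*

*Proof.* If $B^t\xi=0$, then both $\xi$ and $-\xi$ are expansive, so $\xi\in\mathcal R$. The converse is clear. Thus the range of $B$ is $\mathcal R^\perp$, and $\{BT:T>0\}$ is an open convex cone in $\mathcal R^\perp$.

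If $f$ were outside this cone, separation would give a nonzero $\xi\in\mathcal R^\perp$ with $f\cdot\xi\le0\le BT\cdot\xi$ for all $T>0$. Such a field is expansive, a contradiction.

A frame that is not braced has an expansive unit vector $\xi\in\mathcal R^\perp$ with $f\cdot\xi\le0$. By compactness of the unit sphere, this property passes to limits of positions and masses. This proves the last claim. ∎

To make the inequality (5) strict, we add a few light, distant particles. Given $R>0$, fix a simplex containing $\overline B_{R+1}$ whose vertices $v_0,\dots,v_d$ are at distance greater than $R_W$ from one another and from $\overline B_R$. We call it the *cage*, and we set
$$\pi=\sum_i\delta_{v_i},\qquad J(\xi)=\sum_{i<j}(\xi(v_i)-\xi(v_j))\cdot(v_i-v_j).$$

**Lemma 4 (estimates for the cage).** *There are $C_0,c_0>0$, depending only on $W$ and the cage, with the following property. Let $P\subset\overline B_R$ be finite, and let $\xi$ be a field on $P\cup\{v_0,\dots,v_d\}$ such that $(\xi(x)-\xi(v_i))\cdot(x-v_i)\ge0$ for all $x$ in its domain and all $i$. Then:*

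*(a) after subtraction of a rigid motion, $|\xi|\le C_0J(\xi)$;*

*(b) $I_{\mu+\beta\pi}(\xi)\ge I_\mu(\xi)+c_0\beta^2J(\xi)$ for every measure $\mu$ on $P$ and every $\beta>0$.*

*Proof.* On the vertices, $\xi$ agrees with an affine map. If all terms of $J(\xi)$ vanish, polarization shows that its linear part is skew. The terms are nonnegative, so equivalence of norms gives $\max_i|\xi(v_i)|\le CJ(\xi)$ after subtraction of a rigid motion. For $x\in P$, the cage contains $\overline B_1(x)$, so
$$|\xi(x)|\le\max_i\xi(x)\cdot(v_i-x)\le\max_i\xi(v_i)\cdot(v_i-x)\le C_0J(\xi).$$
This proves (a). By (H2), each pair containing a vertex contributes a nonnegative term to (4). The pairs of two vertices contribute at least $c_0\beta^2J(\xi)$, which gives (b). ∎

**Proposition 1 (construction of an embedded frame).** *Let $\mu$ be a finitely supported compressed measure on $\overline B_R$, and let $\delta>0$. There is an embedded braced frame with positive masses, within distance one of the cage, whose nodes include the atoms of $\mu$ with their masses. The other nodes have total mass less than $\delta$.*

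*Proof.* Give each $v_i$ the mass $\beta=\delta/(2d+2)$. By Remark 1 and Lemma 4, the complete graph on the support of $\mu+\beta\pi$ is braced. It remains to remove the crossings.

Suppose that $d=2$. Add a node of mass zero wherever two nonparallel edges meet and no node is present. Cut all edges at all nodes, identifying pieces that coincide. The new frame is embedded.

Let $\xi$ be expansive on this frame, with $f\cdot\xi\le0$. Along each original edge, the tangential component of $\xi$ is nondecreasing. Hence $\xi$ is expansive on the original frame, and therefore rigid there. After subtracting this rigid motion, all tangential components vanish. Each new node lies on two nonparallel original edges, so $\xi=0$. Thus the new frame is braced, and Lemma 3 allows us to give the new nodes small positive masses.

Suppose that $d\ge3$. Split each edge between two atoms of $\mu$ by a new node of mass zero, chosen distinct from all other nodes. Join each new node to every $v_i$. An expansive field is still monotone on $\operatorname{supp}\mu$, so Lemma 4 shows that this frame is braced.

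Call the new nodes and the vertices $v_i$ *free*. Every edge has a free endpoint. By Lemma 3, we may give the new nodes small positive masses and move all free nodes slightly. For a generic such move, no three nodes including a free one are collinear, and no four nodes including two free ones are coplanar. The frame is then embedded. ∎

### 2.4 Existence of stationary points

We now replace all the struts by chains simultaneously.

**Theorem 1 (completion to a stationary point).** *Suppose that (H1)–(H3) hold and $s\ge1$. For every $R>0$ there is $R'>0$ with the following property. Let $\mu$ be a finitely supported compressed measure on $\overline B_R$, and let $\delta>0$. Then, for $\varepsilon=0$ and for all sufficiently small $\varepsilon>0$, there is a finitely supported measure $\nu_\varepsilon$ on $B_{R'}\setminus\operatorname{supp}\mu$, of mass at most $\delta$, such that*
$$\nabla W_\varepsilon*(\mu+\nu_\varepsilon)=0\quad\text{on }\operatorname{supp}(\mu+\nu_\varepsilon).$$

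*Proof.* By Proposition 1, it suffices to treat the measure $\mu=\sum M_a\delta_{p_a}$ of an embedded braced frame with positive masses, and to place $\nu_\varepsilon$ within distance one of its edges.

Orient the edges and number them $\alpha=1,\dots,E$. Take $T^*$ from Lemma 3, and set $T_-=\frac12\min T_\alpha^*$ and $T_+=2\max T^*_\alpha$. Choose a linear map $B^+$ such that $BB^+$ is the orthogonal projection $\Pi$ onto $\mathcal R^\perp$.

*Step 1: choice of parameters.* In the coordinates of Section 2.2, an $\eta$-flat chain on edge $\alpha$ lies in the convex set
$$Z_\alpha=\{p+te+y:\ 0\le t\le D,\ y\perp e,\ |y|\le\eta\min(t,D-t)\}.$$
Fix $\eta\le\frac12$ so small that these sets lie within distance one of their edges, meet only in common endpoints, and contain no other nodes. Step 3 imposes one more smallness condition on $\eta$, depending only on $W$ and the frame. For $\gamma>0$, the compact convex set $Z_\alpha(\gamma)=Z_\alpha\cap\{\gamma\le t\le D-\gamma\}$ is at positive distance from all nodes and from every other $Z_{\alpha'}$.

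We choose the numbers of particles $n_\alpha$ and the gaps $\gamma_\alpha$ successively. Suppose that they have been chosen for $\alpha'<\alpha$. On $Z_\alpha$, consider the sum of three fields:

- $-\nabla A*\rho$, for any $\rho$ of mass at most $\mu(\mathbb R^d)+1$ carried by the nodes and the sets $Z_1,\dots,Z_E$;
- the repulsion of the nodes that are not endpoints of edge $\alpha$;
- the repulsion of any measure of mass at most one on $\bigcup_{\alpha'<\alpha}Z_{\alpha'}(\gamma_{\alpha'})$.

Choose $\Lambda_\alpha$ so that $\Lambda_\alpha-1$ bounds the supremum norm and the Lipschitz constant of all such sums. By Lemma 1, we can take $n_\alpha$ so large that the following hold for all $T\in[T_-,T_+]$:

1. Lemma 2 applies with $\Lambda=\Lambda_\alpha$.
2. The chain has total mass at most $\min(\delta,\eta^2)/E$.
3. Wherever the chain lies in $Z_\alpha$, its repulsion has supremum norm and Lipschitz constant at most $1/E$ on each $Z_{\alpha'}(\gamma_{\alpha'})$ with $\alpha'<\alpha$.

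Let $\gamma_\alpha$ be the number given by Lemma 2.

*Step 2: a homotopy.* Let $\mathcal O$ be the bounded open set of all $(T,x^1,\dots,x^E)$ such that, for each $\alpha$, we have $|T_\alpha-T_\alpha^*|<T_-$ and the chain $x^\alpha$ satisfies
$$t_{i+1}-t_i>\gamma_\alpha,\qquad|y_{i+1}-y_i|<\eta\,(t_{i+1}-t_i),\qquad 0\le i\le n_\alpha.$$
On $\overline{\mathcal O}$, all particles and nodes are uniformly separated.

For $\theta\in[0,1]$, put $T^\theta=T^*+\theta(T-T^*)$. Let $\nu^\alpha$ give mass $m(n_\alpha,T_\alpha^\theta)$ to each particle of chain $\alpha$, and let $\mu^\alpha$ be the restriction of $\mu$ to the endpoints of that edge. Define
$$\nu=\sum_\alpha\nu^\alpha,\qquad\rho=\mu+\nu,$$
$$G_\alpha=-\nabla A*\rho+F*(\rho-\mu^\alpha-\nu^\alpha),\qquad N_a=-M_a\nabla W*\rho(p_a).$$
Consider the square system
$$F*(\mu^\alpha+\nu^\alpha)(x_i^\alpha)+\theta\,G_\alpha(x_i^\alpha)=0,\qquad1\le i\le n_\alpha,\quad1\le\alpha\le E,\tag{16}$$
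$$T-T^*+\theta B^+\big(N+f-BT^\theta\big)=0.\tag{17}$$
Its left side is a map $H_\theta$, jointly continuous on $[0,1]\times\overline{\mathcal O}$.

*Step 3: there are no zeros on the boundary.* Consider a zero of $H_\theta$ in $\overline{\mathcal O}$. By Step 1, the field $G_\alpha$ has supremum norm and Lipschitz constant at most $\Lambda_\alpha$ on $Z_\alpha(\gamma_\alpha)$. Thus Lemma 2 applies to every chain, and parts (a) and (c) show that the constraints on the chains hold strictly.

Next, $N_a+f_a=-M_a\nabla W*\nu(p_a)$ is the force that the chains exert on node $a$. By Lemma 2(b), the repulsion of the incident chains equals $(BT^\theta)_a+O(\eta^2)$. The other chains and the term involving $A$ contribute $O(\nu(\mathbb R^d))=O(\eta^2)$. For small $\eta$, the constants depend only on $W$ and the frame. Equation (17) now gives $|T-T^*|\le C\eta^2$. We fix $\eta$ in Step 1 so that $C\eta^2<T_-$. The zero then lies in $\mathcal O$.

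*Step 4: computation of the degree.* At $\theta=0$, the system splits into the equation $T=T^*$ and one unloaded chain on each edge, with fixed masses. For such a chain, define
$$(\mathsf Lu)_i=\sum_{j\ne i}m_jw_{ij}(u_i-u_j),\qquad1\le i\le n,\qquad u_0=u_{n+1}=0.$$
The matrix $\mathsf L$ is strictly diagonally dominant, hence invertible. The transverse part of (9) is $\mathsf Ly=0$, so $y=0$. The longitudinal part then says that $t=t^*$.

Conversely, this straight chain is a solution, and Lemma 2(a) shows that it satisfies the constraints. The Jacobian there is $\mathsf L\otimes(\mathrm{Id}-(s+2)\,e\otimes e)$, which is invertible. Thus $H_0$ has exactly one zero, and it is nondegenerate. By homotopy invariance,
$$\deg(H_1,\mathcal O,0)=\deg(H_0,\mathcal O,0)=\pm1.$$

*Step 5: conclusion.* At $\theta=1$, the left side of (16) is $-\nabla W*\rho(x_i^\alpha)$. Replace $W$ by $W_\varepsilon$ in this expression and in the definition of $N$, keeping $f$ fixed. The resulting maps converge to $H_1$ uniformly on $\overline{\mathcal O}$, since the points are uniformly separated and $\nabla W_\varepsilon(0)=0$. Hence they have a zero for $\varepsilon=0$ and for all small $\varepsilon>0$.

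At such a zero, $\nabla W_\varepsilon*\rho$ vanishes on $\operatorname{supp}\nu$. Identity (7) then gives $N\in\mathcal R^\perp$. Applying $B$ to (17), and using $BT^*=f$, gives $\Pi N=0$. Therefore $N=0$, and we may take $\nu_\varepsilon=\nu$. ∎

## 3 Convergence

Let $\chi_r:\mathbb R^d\to[0,1]$ be continuous and radial, equal to zero on $B_{r/2}$ and to one outside $B_r$. Define $I_\rho^r$ by replacing $\nabla W$ in (4) with the continuous kernel $\nabla A-\chi_rF$. For monotone $\xi$,
$$I_\rho^r(\xi)\ge I_\rho(\xi),\qquad\lim_{r\to0}I^r_\rho(\xi)=I_\rho(\xi).$$

### 3.1 A necessary condition

**Proposition 2 (limits are compressed).** *Let $\varepsilon_k\ge0$ tend to zero. Let $\rho_k$ be probability measures in a common ball that satisfy (3) with $\varepsilon=\varepsilon_k$, and are finitely supported when $\varepsilon_k=0$. If $\rho_k\overset{*}{\rightharpoonup}\rho$, then $\rho$ is compressed.*

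*Proof.* Test (3) with a smooth monotone $\xi$ and symmetrize:
$$\iint\nabla W_{\varepsilon_k}(x-y)\cdot(\xi(x)-\xi(y))\,d\rho_k\,d\rho_k=0.\tag{18}$$
By (6), replacing $F_{\varepsilon_k}$ with $\chi_rF_{\varepsilon_k}$ can only increase the left side. The modified kernels converge locally uniformly, so $I^r_\rho(\xi)\ge0$. Now let $r\to0$. ∎

### 3.2 Discretization of compressed densities

**Proposition 3 (approximation by compressed atomic measures).** *Let $\rho$ be a compressed probability density with compact support. There are finitely supported compressed measures, supported in a common ball, that converge weakly-\* to $\rho$.*

*Proof.* Choose $R$ with $\operatorname{supp}\rho\subset B_{R-1}$. Let $\rho^L=\min(\rho,L)$, let $[x]_h$ be the rounding of $x$ to $h\mathbb Z^d$, and let $\mu_{L,h}$ be the image of $\rho^L$ under this rounding. We claim that
$$\liminf_{h\to0}\ \inf_{\xi\in\mathcal M}I_{\mu_{L,h}}(\xi)\ge-C\|\rho-\rho^L\|_{L^1},\tag{19}$$
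with $C$ independent of $L$.

We first estimate the short range interactions. For small $h$, the measure $\mu_{L,h}$ is carried by $X=h\mathbb Z^d\cap\overline B_R$, and its atoms have mass at most $Lh^d$. For $\xi\in\mathcal M$ and $w\in h\mathbb Z^d$ with $0<|w|\le1$, cancellation gives
$$\Big|\sum_{z\in X}\big(\xi(z+w)-\xi(z)\big)\Big|\le\#\big((X+w)\triangle X\big)\le C|w|h^{-d}.$$
Each term $w\cdot(\xi(z+w)-\xi(z))$ is nonnegative. Hence, for $r\le1$,
$$I^r_{\mu_{L,h}}(\xi)-I_{\mu_{L,h}}(\xi)\le L^2h^{2d}\sum_{0<|w|\le r}|w|^{-s-2}\sum_{z\in X}w\cdot\big(\xi(z+w)-\xi(z)\big)\le CL^2r^{d-s}.\tag{20}$$

Now take $h_k\to0$ and $\xi_k\in\mathcal M$ realizing the left side of (19). Passing to a subsequence, assume (8). Then $\xi_k([x]_{h_k})\to\xi(x)$ almost everywhere, so dominated convergence gives
$$I^r_{\mu_{L,h_k}}(\xi_k)\to I^r_{\rho^L}(\xi).$$
Removing mass can only reduce the repulsive term, and $\nabla A$ is locally bounded. Therefore
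$$I^r_{\rho^L}(\xi)\ge I^r_\rho(\xi)-C\|\rho-\rho^L\|_{L^1},$$
with $C$ independent of $r$ and $L$. Mollifications of $\xi$ are smooth and monotone, and they converge boundedly almost everywhere. Since $\rho$ is absolutely continuous and compressed, it follows that $I_\rho^r(\xi)\ge0$. Combining these facts with (20) and sending $r\to0$ proves (19).

Given $\beta>0$, estimate (19) lets us choose $L$ arbitrarily large, and then $h$ arbitrarily small, so that
$$\inf_{\xi\in\mathcal M}I_{\mu_{L,h}}(\xi)\ge-c_0\beta^2/C_0.$$
Let $\xi$ be monotone on the support of $\mu_{L,h}+\beta\pi$. Subtracting a rigid motion changes neither $I$ nor $J$, so by Lemma 4(a) we may assume that $|\xi|\le C_0J(\xi)$. By (M1), $I_{\mu_{L,h}}(\xi)\ge-c_0\beta^2J(\xi)$. Lemma 4(b) then gives $I_{\mu_{L,h}+\beta\pi}(\xi)\ge0$.

Thus $\mu_{L,h}+\beta\pi$ is compressed. Letting $\beta\to0$, with $L\to\infty$ and $h\to0$ chosen as above, completes the proof. ∎

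### 3.3 Characterization of the limits

**Theorem 2 (limits of stationary points).** *Suppose that (H1)–(H3) hold and $s\ge1$. Let $\rho$ be a compactly supported probability measure that is either absolutely continuous or finitely supported. The following are equivalent.*

*(a) $\rho$ is compressed.*

*(b) There are $\varepsilon_k\downarrow0$ and stationary points $\rho_k$ of $W_{\varepsilon_k}$ with $\rho_k\overset{*}{\rightharpoonup}\rho$.*

*(c) For every $\varepsilon>0$ there is a finitely supported stationary point $\rho_\varepsilon$ of $W_\varepsilon$, and $\rho_\varepsilon\overset{*}{\rightharpoonup}\rho$ as $\varepsilon\to0$.*

*(d) There are particle equilibria $\rho_k$ of $W$ with $\rho_k\overset{*}{\rightharpoonup}\rho$.*

*In (b)–(d), the approximating measures are probability measures supported in a common ball.*

*Proof.* Clearly (c) implies (b). By Proposition 2, each of (b) and (d) implies (a).

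Assume (a). Choose finitely supported compressed measures $\mu_k\overset{*}{\rightharpoonup}\rho$ in a common ball, using Proposition 3 or taking $\mu_k=\rho$. Apply Theorem 1 to $\mu_k$ with $\delta=1/k$, and normalize the mass. This gives solutions $\rho_{k,\varepsilon}$ of (3) for $0\le\varepsilon\le\varepsilon_k$, all supported in one ball. They converge weakly-\* to $\rho$ as $k\to\infty$, uniformly in $\varepsilon\in[0,\varepsilon_k]$.

The measures $\rho_{k,0}$ prove (d). For (c), we may assume that $\varepsilon_k$ decreases strictly to zero. Set $\rho_\varepsilon=\rho_{k,\varepsilon}$ for $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, and $\rho_\varepsilon=\delta_0$ for $\varepsilon>\varepsilon_1$. ∎

**Remark 2 (excess energy).** The particle equilibria in (d) have bounded energy. Indeed, (18) with $\xi=\mathrm{id}$ expresses their repulsive energy in terms of $A$, and yields
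$$\lim_{k\to\infty}\mathcal E(\rho_k)=\mathcal E(\rho)+\tfrac1sI_\rho(\mathrm{id}).$$
The excess vanishes exactly when $\rho$ is stationary. To see this, note that for smooth compactly supported $\xi$, the fields $C\,\mathrm{id}\pm\xi$ are monotone for large $C$. Hence $|I_\rho(\xi)|\le C\,I_\rho(\mathrm{id})$.

**Remark 3 (scope of the construction).** Our stationary points have unequal weights, and we do not claim that they are stable. Nor do we claim a bound on the regularized energy in (c), which includes the self-interaction of each atom. We leave open the characterization of limits under such a bound, or for equal weights. For measures of other types than those in Theorem 2, we claim only the necessity of (5).

### 3.4 Sharpness of the condition on the singularity

**Proposition 4 (weaker singularities).** *If $0<s<1$, the limit $\rho$ in Proposition 2 is a stationary point of $W$.*

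*Proof.* The profile in (6) satisfies $q_1'(0)=\frac1d\int\nabla K\cdot\nabla\varphi>0$ and $r^{s+1}q_1(r)\to1$ as $r\to\infty$. By scaling, $q_\varepsilon(r)$ is comparable to $r(r+\varepsilon)^{-s-2}$, uniformly in $\varepsilon\ge0$. Write $q=q_{\varepsilon_k}$.

Identity (18) also holds for the bounded monotone field $\xi_z(x)=(x-z)/|x-z|$, with $\xi_z(z)=0$. Hence
$$\iint F_{\varepsilon_k}(x-y)\cdot(\xi_z(x)-\xi_z(y))\,d\rho_k\,d\rho_k\le C,$$
with a nonnegative integrand. If $[x,y]$ is a longest side of the triangle $x,y,z$, the integrand is at least $q(|x-y|)$, because the cosines of the angles at $x$ and $y$ sum to at least one. The same bound holds when $z\in\{x,y\}$. Integrating in $z$ and using symmetry gives
$$\iiint q\big(\operatorname{diam}\{x,y,z\}\big)\,d\rho_k\,d\rho_k\,d\rho_k\le C,\qquad q(0):=0.$$
In particular, for the annuli $U_j(z)=\{x:2^{-j-1}<|x-z|\le2^{-j}\}$,
$$\int\sum_jq(2^{-j})\,\rho_k(U_j(z))^2\,d\rho_k(z)\le C.$$
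By the Cauchy–Schwarz inequality,
$$\iint_{|x-y|\le r}|x-y|\,q(|x-y|)\,d\rho_k\,d\rho_k\le C\Big(\sum_{2^{-j}\le2r}4^{-j}q(2^{-j})\Big)^{1/2}\le Cr^{(1-s)/2}.$$
For any smooth $\xi$, passing to the limit in (18) now gives $|I^r_\rho(\xi)|\le C_\xi r^{(1-s)/2}$. Since $\rho$ is compressed, $\mathcal E(\rho)<\infty$, and we may let $r\to0$. ∎

Two atoms at distance greater than $R_W$ are compressed but not stationary. Thus Theorems 1 and 2 fail for every $s\in(0,1)$.

## 4 Examples

### 4.1 Newtonian repulsion and quadratic attraction

Let $d\ge3$ and $W(x)=|x|^2/2+|x|^{2-d}/(d-2)$. Its global minimizer, up to translation, is the uniform density on $B_1$.

For the uniform probability density $\rho_R$ on $B_R$, Newton's theorem gives $F*\rho_R(x)=R^{-d}x$ in $B_R$, while $\nabla A*\rho_R(x)=x$. Hence
$$\iint_{B_R\times B_R}F(x-y)\cdot(\xi(x)-\xi(y))\,dx\,dy=R^{-d}\iint_{B_R\times B_R}(x-y)\cdot(\xi(x)-\xi(y))\,dx\,dy.$$
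Both integrands are nonnegative for monotone $\xi$. Therefore any probability density on $B_R$ with
$$0<\rho_-\le\rho\le\rho_+,\qquad\rho_+/\rho_-\le R^{d/2},$$
is compressed, and is a limit of stationary points by Theorem 2. In particular, every density on a ball that is bounded above and away from zero becomes such a limit after a sufficiently large dilation.

The density $\rho_R$ itself is a limit exactly when $R\ge1$, but it is stationary only when $R=1$. For $R>1$, its evolution under (1) is uniform on a ball of radius $R(t)$, where $R(t)^d=1+(R^d-1)e^{-dt}$. Nevertheless, Theorem 2 provides approximations of $\rho_R$ whose regularized flows never move.

### 4.2 Central configurations

Point masses $m_i>0$ at distinct positions $x_i$, with center of mass $\bar x$, form a *central configuration* if, for some $\lambda>0$,
$$\sum_{j\ne i}m_j\frac{x_j-x_i}{|x_j-x_i|^3}=-\lambda(x_i-\bar x)\quad\text{for all }i.$$
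In the plane, these are the configurations that can rotate rigidly under Newtonian gravity.

**Corollary 1 (completion to a central configuration).** *Let $d\ge2$ and $\delta>0$. Any finite system of positive masses at distinct points of $\mathbb R^d$ becomes a central configuration after adding finitely many bodies of total mass at most $\delta$, with the given positions and masses unchanged. Consequently, the normalized mass distributions of central configurations are weakly dense in the probability measures on $\mathbb R^d$.*

*Proof.* Take $W(x)=|x|^{-1}+\lambda_0|x|^2/2$, with $\lambda_0>0$ so large that $\lambda_0|p_a-p_b|^3\ge1$ for all pairs of given points. Hypotheses (H1) and (H2) hold with $s=1$. For monotone $\xi$, every term in (4) is nonnegative, so the given measure is compressed.

Theorem 1 with $\varepsilon=0$ completes it to a particle equilibrium, which is a central configuration with $\lambda=\lambda_0\sum_jm_j$. The last assertion follows because finitely supported measures are dense. ∎
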